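# Planar Sample Complexity of Probabilistic Roadmaps at Connection Radius $2\delta$ via Disc Packings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a probabilistic roadmap (PRM) needs to solve every motion-planning problem of clearance $\delta$ in the unit cube, with no requirement on path length. The standard constructions use a $\delta$-net and connection radius $2\delta$. For this radius, and in the plane, we show that the minimum over all sample sets is $(1+O(\delta))/(2\sqrt3\,\delta^2)$. The centers of the densest packing of $\delta$-discs achieve this, with asymptotically 25% fewer points than any $\delta$-net. For larger radii, the same set has optimal density among planar lattices, and is asymptotically within a factor $1.21$ of optimal among all planar sets. In every dimension $d\ge2$, we also triple the ring lower bound of Tsao, Solovey and Pavone for $\delta<1/4$, and show that the $A_d^*$ sample set stays complete after a dilation that destroys its net property.

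## I. Introduction

The Probabilistic Roadmap Method (PRM) [1] joins nearby samples by collision-free segments and searches the resulting graph. Tsao, Solovey and Pavone [2] asked how large a fixed sample set must be for this search to succeed on every problem of clearance $\delta$. With such a set, a failed search certifies that no $\delta$-clear path exists.

They proved that a $\delta$-net with connection radius $2\delta$ suffices, and derived a lower bound from a ring-shaped free space. Later work supplied smaller nets [3], [4]. In the plane this approach has reached its limit, because the hexagonal net is asymptotically the smallest [5]. That net still has about $4.8$ times as many points as the ring argument requires. *What is the true number of samples, and is a net the right way to achieve it?*

**Statement of Contributions:** For $d=2$ and radius $2\delta$, we determine the sample complexity up to a factor $1+O(\delta)$. The $\delta$-discs around an asymptotically optimal sample set can be taken to form a packing, so nets are suboptimal. Our main result is the matching lower bound, which assumes nothing about the arrangement of the samples.

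The construction extends to every $d\ge2$. For example, it uses 14.6% fewer samples than the $A_3^*$ net as $\delta\to0$. For unrestricted radii we triple the ring bound and prove that the planar construction is optimal among lattices. For unrestricted radii and arbitrary planar sets, a gap of factor $2\pi/(3\sqrt3)<1.21$ remains.

Section II reviews earlier work and Section III fixes notation. Section IV states the results, Section V outlines the arguments, and Section VI concludes. Full proofs are in Sections VII and VIII.

## II. Related work

The convergence of PRM as the number of samples grows has been studied for both random [6] and deterministic [7] sampling. Finite-sample bounds for random sampling appear in [8].

The worst-case benchmark used here comes from [2]. Dayan et al. [3] improved the sufficient sample size using a staggered grid, and Panasoff and Solovey [4] improved it again using the lattice $A_d^*$. All three constructions are nets, and their connection radius becomes $2\delta$ when path length is unconstrained. Our hard instances modify the ring of [2].

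Related notions occur in sensor networks. Trap coverage [9] permits uncovered regions of bounded diameter, as our construction does. Full-view coverage [10] asks that every point be surrounded by nearby sensors, which resembles Lemma 6 below. Bounding a density one triangle at a time is a classical technique in packing and covering [11].

## III. Preliminaries

We write $|x|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, $[x,y]$ for a segment, and $\operatorname{co}$ for the convex hull. The unit ball of $\mathbb R^d$ has volume $\omega_d$.

### A. Motion planning

A problem consists of a free space $\mathcal F\subset[0,1]^d$ and points $x_{\rm start},x_{\rm goal}\in\mathcal F$. It is *$\delta$-clear* if some continuous path $\gamma$ between these points satisfies $B(\gamma(t),\delta)\subset\mathcal F$ for all $t$.

### B. Probabilistic Roadmaps

Fix a finite set $\mathcal X\subset[0,1]^d$ and a radius $r\in(0,\infty]$. The roadmap has vertex set $(\mathcal X\cup\{x_{\rm start},x_{\rm goal}\})\cap\mathcal F$. Two vertices $x,y$ are adjacent when $|x-y|\le r$ and $[x,y]\subset\mathcal F$.

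### C. Sampling distributions

A *$\delta$-net* of a region is a set whose closed $\delta$-balls cover the region. The lattice $A_d^*$ is the orthogonal projection of $\mathbb Z^{d+1}$ onto the hyperplane of vectors with coordinate sum zero. We denote its covering density by $\theta_d$ and use two standard facts [12, Chs. 4 and 21].

- The Voronoi cell of the origin is the convex hull of the coordinate permutations of $\frac1{d+1}(\frac d2,\frac d2-1,\dots,-\frac d2)$. The squared covering radius is $\frac{d(d+2)}{12(d+1)}$.
- The lattice points nearest to a Voronoi vertex form a simplex whose squared edge lengths are of the form $\frac{k(d+1-k)}{d+1}$, with $1\le k\le d$.

**Definition 1** (Dilated lattice). Let $\tau_d:=\frac{6}{d(d+1)(d+2)}$. We write $\Lambda_d(\delta)$ for a copy of $A_d^*$, in any position in $\mathbb R^d$, scaled to have covering radius $\delta/\sqrt{1-\tau_d}$.

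Thus $\Lambda_2(\delta)$ is the triangular lattice with edge length $2\delta$.

### D. Completeness as a Benchmark

**Definition 2** ($(\delta,\infty)$-completeness [2]). The pair $(\mathcal X,r)$ is *$(\delta,\infty)$-complete* if its roadmap connects the start to the goal in every $\delta$-clear problem.

The $(\delta,\epsilon)$-completeness of [2] additionally bounds the path length. Our lower bounds therefore apply to it for every $\epsilon$.

## IV. Sample Complexity of PRM

### A. Main Results

**Theorem 1** (Necessary Conditions). *Let $d=2$, $0<\delta<1/16$ and $r\le2\delta$. If $(\mathcal X,r)$ is $(\delta,\infty)$-complete, then*
$$|\mathcal X|\ge\frac{(1-16\delta)^2}{2\sqrt3\,\delta^2}.$$

The dilated lattice matches the leading constant.

**Theorem 2** (Sufficient Conditions). *Let $d\ge2$, $\delta>0$, $r\ge2\delta$ and $\mathcal X=\Lambda_d(\delta)\cap[0,1]^d$. Then $(\mathcal X,r)$ is $(\delta,\infty)$-complete. For $d=2$,*
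$$|\mathcal X|\le\frac{(1+3\delta)^2}{2\sqrt3\,\delta^2}.$$
*For every fixed $d$, as $\delta\to0$,*
$$|\mathcal X|=(1+O(\delta))\,(1-\tau_d)^{d/2}\,\frac{\theta_d}{\omega_d\delta^d}.$$

The next result limits what longer edges can achieve.

**Theorem 3** (Necessary Conditions for Any Radius). *Let $d\ge2$ and $0<\delta<1/4$. If $(\mathcal X,r)$ is $(\delta,\infty)$-complete for some $r$, then*
$$|\mathcal X|\ge\frac{3\,(1-4\delta)^2(1-2\delta)^{d-2}}{2\pi\,\omega_{d-1}\,\delta^d}.$$

### B. Discussion

Kershner's theorem [5] says that a smallest $\delta$-net of the unit square has $(1+o(1))\,2/(3\sqrt3\,\delta^2)$ points. Theorems 1 and 2 show that, at radius $2\delta$, the best possible asymptotic saving over nets is exactly one quarter.

Theorem 1 also gives information about slightly larger radii. If $2\delta\le r<1/8$, then every $(\delta,\infty)$-complete pair is $(r/2,\infty)$-complete. Hence $|\mathcal X|\ge2(1-8r)^2/(\sqrt3\,r^2)$.

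**Evaluating the Bounds:** Table I reports $|\mathcal X|\,\omega_d\delta^d$, the number of samples per clearance ball, as $\delta\to0$. The ring bound of [2] is evaluated with exact ball volumes.

*Table I. Lower bounds (LB) and upper bounds (UB).*

| $d$ | Ring LB [2] | Thm. 3 LB, any $r$ | Thm. 1 LB, $r\le2\delta$ | Thm. 2 UB | $A_d^*$ net UB [4] |
|---|---|---|---|---|---|
| 2 | 0.250 | 0.750 | **0.907** | **0.907** | 1.209 |
| 3 | 0.212 | 0.637 | – | 1.250 | 1.464 |
| 4 | 0.188 | 0.563 | – | 1.593 | 1.766 |
| 5 | 0.170 | 0.509 | – | 1.976 | 2.124 |

### C. Implications for Lattice Sampling

For planar lattices, including square and staggered grids, the optimal density does not improve when the radius exceeds $2\delta$.

**Proposition 1** (Optimal Planar Lattice). *Let $0<\delta<1/10$, and let $\Lambda$ be a translate of a full-rank planar lattice. If $(\Lambda\cap[0,1]^2,r)$ is $(\delta,\infty)$-complete for some $r$, then a fundamental cell of $\Lambda$ has area at most $2\sqrt3\,\delta^2$. The lattice $\Lambda_2(\delta)$ attains this value.*

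## V. Proof Sketches

### A. Proof Sketch for Theorem 1

Rescale so that $\delta=1$, and draw a disc of radius $2$ around each of the $n$ samples. A hairpin corridor forces every point away from the boundary to be surrounded by nearby roadmap edges. Almost every such point therefore lies in at least three discs.

Let $U$ be the set of points lying in exactly three. We show that $U$ occupies area at most
$$\kappa:=4\sqrt3-2\pi=0.6450\ldots$$
in each Delaunay triangle of the samples. This is the area of the gap between three mutually tangent discs of radius $2$.

There are at most $2n$ Delaunay triangles, and the discs have total area $4\pi n$. Up to boundary effects, the area $A$ of the square thus satisfies $4A\le4\pi n+2\kappa n=8\sqrt3\,n$.

### B. Proof Sketch for Theorem 2

The $\delta$-balls around the dilated lattice leave small, isolated holes. Suppose a path enters a hole from the ball of a sample $p$ and leaves it into the ball of a sample $q$. The clearance balls at the entry and exit points both contain the midpoint of $[p,q]$. Together they contain the whole segment, so $p$ and $q$ are adjacent.

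## VI. Conclusion and future work

At connection radius $2\delta$, the hexagonal packing gives the asymptotically smallest complete sample set in the plane. The idea of leaving small holes also improves the $A_d^*$ construction in every dimension.

Three questions remain. We have not determined whether a non-lattice planar set can beat the packing when $r>2\delta$. Our bounds do not match for $d\ge3$. Finally, Theorem 2 guarantees only that a path is found, and its worst-case stretch remains to be determined.

## VII. Proofs

### A. Proof of Theorem 1

Rescale so that $\delta=1$. The configuration space becomes $[0,L]^2$ with $L>16$, and $r\le2$. Put
$$Q_m:=[m,L-m]^2,\qquad N(z):=\mathcal X\cap B(z,2).$$
Call a segment or triangle *short* if its vertices are samples and its diameter is at most $2$.

#### 1) The hairpin instance

**Lemma 1.** *For $z\in Q_5$, every closed ray from $z$ meets a short segment with both endpoints in $N(z)$.*

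*Proof.* Choose coordinates so that $z=0$ and the ray points upward. Fix $0<\eta<1$. Consider the path that rises from $(-1-\eta,-3)$ to $(-1-\eta,0)$, follows the upper semicircle of radius $1+\eta$, and descends to $(1+\eta,-3)$. Let $\mathcal F$ be its closed $1$-neighborhood. Since $\mathcal F\subset B(0,5)$, this defines a valid $1$-clear problem.

Some edge $[x,y]$ of a roadmap solution meets the vertical axis, say at $v$. The set $\mathcal F$ misses the closed lower half of that axis, so $v$ is above the origin. Both endpoints are within distance $2$ of $v$. Hence neither is the start or the goal, and both are samples.

An endpoint below the horizontal axis is closer to $0$ than to $v$, so its norm is at most $2$. Every point of $\mathcal F$ on or above that axis has norm at most $2+\eta$. Thus $x,y\in B(0,2+\eta)$. As $\mathcal X$ is finite, taking $\eta$ small enough proves the claim. ∎

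Lemma 1 implies $z\in\operatorname{co}N(z)$, since otherwise some ray from $z$ would miss this hull. Call $z$ *generic* if it is not a sample and lies on no line through two samples. Almost every point is generic, and each generic $z\in Q_5$ has $|N(z)|\ge3$. Define
$$U:=\{z\in Q_8:\ z\text{ is generic and }|N(z)|=3\}.$$

For $z\in U$, the triangle $T(z):=\operatorname{co}N(z)$ contains $z$ in its interior. Applying Lemma 1 to the rays through the midpoints of its sides shows that $T(z)$ is short.

Write $U_T:=\{z\in U:T(z)=T\}$. Every sample other than the vertices of $T$ is farther than $2$ from every point of $U_T$.

#### 2) The sides of $T(z)$

**Lemma 2.** *Let $T=\operatorname{co}\{a,b,c\}$ and $U_T\ne\emptyset$. The side $[a,b]$ satisfies at least one of the following.*

**(A)** *Some sample other than $a,b,c$ is within distance $2$ of both $a$ and $b$.*

**(B)** *Some $v\in[a,b]$ satisfies $|z-v|>\sqrt3$ for all $z\in U_T$.*

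*Proof.* Assume that both fail. Place $a$ at the origin, $b$ on the positive horizontal axis, and $c$ above that axis. Put $u_k=(\cos\frac1k,-\sin\frac1k)$. Since $a\in Q_6$, Lemma 1 applies to the ray from $u_k/k$ in direction $u_k$.

One short segment $[x,y]$ serves for infinitely many $k$, and so $x,y\in B(a,2)$. This segment meets infinitely many distinct open rays from $a$. It therefore lies on no line through $a$, and in particular avoids $a$. Taking a limit of the intersection points, we find that it meets the positive horizontal axis at some $v\ne a$. One endpoint, say $x$, is strictly below the axis, so $x\notin\{a,b,c\}$.

If $b\in[a,v]$, then $b$ lies in the short triangle $\operatorname{co}\{a,x,y\}$, and $x$ satisfies (A). Hence $v$ is strictly between $a$ and $b$. Since $[x,y]$ meets the axis only at $v$, we also have $y\ne a,b$.

Suppose $y\ne c$, and write $v=\lambda x+(1-\lambda)y$. For every $z\in U_T$,
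$$|z-v|^2=\lambda|z-x|^2+(1-\lambda)|z-y|^2-\lambda(1-\lambda)|x-y|^2>4-1.$$
This is (B). We conclude that $y=c$.

Thus a sample $x\notin\{a,b,c\}$ is within distance $2$ of $a$ and $c$, and $[c,x]$ crosses $[a,b]$ at $v$. Exchanging $a$ and $b$ gives a sample $x'\notin\{a,b,c\}$ within distance $2$ of $b$ and $c$, with $[c,x']$ crossing $[a,b]$ at some $v'$.

Take $z\in U_T$. It lies in neither of the triangles
$$\operatorname{co}\{a,c,v\}\subset B(x,2),\qquad \operatorname{co}\{b,c,v'\}\subset B(x',2).$$
Therefore $z\in\operatorname{co}\{c,v,v'\}\subset\operatorname{co}\{c,x,x'\}$. However, each of $c,x,x'$ is strictly closer to $c$ than to $z$. The points with this property form an open half-plane that excludes $z$, a contradiction. ∎

#### 3) Short triangles

**Lemma 3.** *Every short triangle $T$ satisfies $\operatorname{area}(U\cap T)\le\kappa$.*

*Proof.* Each point of $T$ is within distance $2$ of all three vertices, so $U\cap T=U_T$. Assume that this set is nonempty.

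Suppose some side satisfies (B), with point $v$. Then $U_T$ lies in the annulus $\sqrt3<|z-v|\le2$, and on one side of a line through $v$. If $z,z'\in U_T$ subtend an angle $\psi$ at $v$, then
$$4\ge|z-z'|^2\ge4|z-v|\,|z'-v|\sin^2(\psi/2)\ge12\sin^2(\psi/2).$$
So $U_T$ lies in an annular sector of angle $2\arcsin(1/\sqrt3)$. That sector has area $\arcsin(1/\sqrt3)<0.62<\kappa$.

Otherwise all three sides satisfy (A), with samples $y_1,y_2,y_3$. Any two sides share a vertex, so $|y_i-y_j|\le4$. The discs $B(y_i,2)$ cover $\partial T$ and miss $U_T$.

We claim that $U_T\subset\operatorname{co}\{y_1,y_2,y_3\}$. If $z\in U_T$ were outside this hull, the distances to all three $y_i$ would increase along some ray from $z$. That ray would avoid the three discs, although it must cross $\partial T$. This proves the claim, and Lemma 8 gives the area bound. ∎

#### 4) The remaining Delaunay triangles

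**Lemma 4.** *Let $\Delta$ be a triangle with vertices in $\mathcal X$ whose open circumdisc contains no sample. If $\Delta$ is not short, then $\operatorname{area}(U\cap\Delta)<\kappa$.*

*Proof.* Let $K$ be the open circumdisc, with center $w$ and radius $R>1$. Set $R_0=2/\sqrt3$ and $\rho_0=2-R_0$, and define $0<\rho<R$ by
$$\rho^2=\rho_0^2+\max\{0,R^2-R_0^2\}.$$
We first prove that
$$|z-w|>\rho\qquad\text{for all }z\in U\cap\Delta.\tag{1}$$

*Case $R\le R_0$.* Some vertex of $\Delta$ is farther than $2$ from $z$, since otherwise $\Delta=T(z)$ would be short. Hence $|z-w|>2-R\ge\rho$.

*Case $R>R_0$.* By Lemma 7, no short triangle contains $w$. The segment $[z,w]\subset K$ therefore leaves $T(z)$ through a side $[a,b]$ whose line strictly separates $z$ from $w$. This side meets $K$, and $a,b\notin K$. So the whole chord of $\overline K$ on that line is contained in $[a,b]$.

Suppose this side satisfies (A), with sample $y$. Consider the closed cap of $\overline K$ that is cut off by the chord and contains $z$. The distance to $y$ is at most $2$ on the chord and exceeds $2$ at $z$. Its maximum over the cap is therefore attained at an interior point $y^*$ of the bounding arc.

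Being a local maximum on the circle, $y^*$ satisfies $w\in[y,y^*]$. The radius $[w,y^*]$ crosses the chord, so $w\in\operatorname{co}\{y,a,b\}$. This triangle is short, a contradiction.

Thus (B) holds. By convexity some endpoint, say $b$, has $t:=|z-b|>\sqrt3$. Let $z_0$ be the projection of $z$ onto the line $ab$, and put $h=|z-z_0|$ and $s=|z_0-b|$. Since the line separates $z$ from $w$,
$$|z-w|^2\ge|z_0-w|^2+h^2.$$
In particular, $z_0$ lies on the chord. The quantity $R^2-|z_0-w|^2$ is the product of the distances from $z_0$ to the ends of the chord, which is at most $s(2-s)$. Using $s^2+h^2=t^2$, we obtain
$$R^2-|z-w|^2\le2s-t^2\le2t-t^2<2\sqrt3-3<0.47.$$
Since $R^2-\rho^2=R_0^2-\rho_0^2>0.61$, this proves (1).

Now $\Delta$ is covered by the three triangles joining $w$ to its sides, whether or not $w\in\Delta$. By (1) and Lemma 9,
$$\operatorname{area}(U\cap\Delta)\le3\max_{0\le\alpha\le\pi/2}\left(R^2\sin\alpha\cos\alpha-\rho^2\alpha\right).$$
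Because $0\le\sin\alpha\cos\alpha\le\alpha$, replacing $(R,\rho)$ by $(R_0,\rho_0)$ does not decrease this expression. Put $\beta=2\alpha$ and note that $\rho_0^2>0.714$. The expression in parentheses is then at most
$$f(\beta):=\tfrac23\sin\beta-0.357\,\beta.$$
The function $f$ is concave on $[0,\pi]$, with $f(1)<0.204$ and $0<f'(1)<0.0033$. Its tangent at $1$ gives $f<0.212$ on this interval. The area is therefore less than $0.636<\kappa$. ∎

#### 5) Counting the samples

Let $n=|\mathcal X|$. A Delaunay triangulation of $\mathcal X$ has at most $2n$ triangles and covers $\operatorname{co}\mathcal X\supset Q_8$. Lemmas 3 and 4 give $\operatorname{area}(U)\le2\kappa n$. Almost every point of $Q_8\setminus U$ has $|N(z)|\ge4$, so
$$4\pi n\ge\int_{Q_8}|N(z)|\,dz\ge4(L-16)^2-2\kappa n.$$
Since $4\pi+2\kappa=8\sqrt3$, we get $n\ge(L-16)^2/(2\sqrt3)$. Undoing the rescaling proves Theorem 1. ∎

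### B. Proof of Theorem 2

#### 1) A criterion for completeness

Let $\Lambda$ be a translated lattice. A *hole* is a connected component of the set of points farther than $\delta$ from $\Lambda$.

**Lemma 5.** *Suppose that every hole $H$ has the following two properties.*

1. *Its diameter is at most $\delta$.*
2. *For all $y,y'\in\partial H$, there are $p\in\Lambda\cap B(y,\delta)$ and $q\in\Lambda\cap B(y',\delta)$ with $|p-q|\le2\delta$ and $(p+q)/2\in B(y,\delta)\cap B(y',\delta)$.*

*Then $(\Lambda\cap[0,1]^d,r)$ is $(\delta,\infty)$-complete for every $r\ge2\delta$.*

*Proof.* Let $\gamma:[0,1]\to\mathcal F$ be a $\delta$-clear solution, and put $B_t=B(\gamma(t),\delta)$. Every lattice point in $B_t$ is a roadmap vertex, and any two vertices in $B_t$ are adjacent.

For each component $\Gamma$ of the roadmap, let $I_\Gamma$ be the set of times $t$ at which $B_t$ contains a sample belonging to $\Gamma$. These finitely many sets are compact and pairwise disjoint.

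Suppose two of them are nonempty. Choose $t<t'$ in different sets with $t'-t$ minimal. No time in $(t,t')$ belongs to any $I_\Gamma$, so $\gamma((t,t'))$ lies in one hole and $\gamma(t),\gamma(t')$ lie on its boundary. Property 2 gives samples $p\in B_t$ and $q\in B_{t'}$ with $|p-q|\le r$ and $[p,q]\subset B_t\cup B_{t'}$. They belong to the same component, a contradiction.

So at most one $I_\Gamma$ is nonempty. If none is, the whole path lies in one hole, and property 1 connects the start directly to the goal. Otherwise let $t_0=\min I_\Gamma$. Either $t_0=0$, or $\gamma([0,t_0))$ lies in one hole. In both cases $x_{\rm start}\in B_{t_0}$, so the start belongs to $\Gamma$. By symmetry, so does the goal. ∎

#### 2) The plane

The triangles of $\Lambda_2(\delta)$ have side $2\delta$. In each of them, the discs at the vertices cover the three corner triangles of side $\delta$, and hence the sides. Every hole therefore lies in a medial triangle, which has diameter $\delta$.

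Each boundary point of the hole is within distance $\delta$ of a vertex of the surrounding lattice triangle. The midpoint of two distinct such vertices is a vertex of the medial triangle. Both properties of Lemma 5 follow, the case $p=q$ being immediate.

#### 3) Dimensions $d\ge3$

Work with the unscaled lattice $A_d^*$, so that
$$R^2=\frac{d(d+2)}{12(d+1)},\qquad \ell:=\frac{\sqrt2}{d+1},\qquad \delta^2=(1-\tau_d)R^2=R^2-\frac{\ell^2}4.$$

We claim that a point $z$ of the Voronoi cell of $0$ with $|z|>\delta$ is at distance less than $\ell/2$ from a vertex of that cell. By symmetry, assume that the coordinates of $z$ are nonincreasing, and let $v$ be the vertex with decreasing coordinates. Put $g_i=(e_i-e_{i+1})/(d+1)$, where the $e_i$ are the standard basis vectors.

Each partial sum of the coordinates is maximized over the cell at $v$. Hence $z=v-\sum_it_ig_i$ with all $t_i\ge0$. Since $\langle z,g_i\rangle\ge0$ and $\langle v,g_i\rangle=\ell^2/2$,
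$$\delta^2<|z|^2\le\langle z,v\rangle=R^2-\frac{\ell^2}2\sum_it_i.$$
Thus $\sum_it_i<1/2$. As $|g_i|=\ell$, the claim follows.

The difference of two Voronoi vertices of the lattice, multiplied by $d+1$, is an integer vector with sum zero. Distinct Voronoi vertices are therefore at least $\ell$ apart. So each hole lies in the open ball of radius $\ell/2$ around a single Voronoi vertex $v$, and every Voronoi cell meeting the hole has $v$ as a vertex. By taking limits, each boundary point of the hole is within distance $\delta$ of a lattice point at distance $R$ from $v$.

Let $p\ne q$ be two such lattice points. By Section III-C,
$$\frac d{d+1}\le|p-q|^2\le\frac{d+1}4\le\frac{d+1}3-\frac1{3(d+1)}-\frac2{(d+1)^2}=4\delta^2.$$
Their midpoint $m$ satisfies
$$|m-v|^2=R^2-\frac{|p-q|^2}4\le\mu^2,\qquad \mu:=\sqrt{\frac{d(d-1)}{12(d+1)}}.$$

Property 2 follows once we show $\mu+\ell/2\le\delta$. After squaring, this inequality becomes
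$$\sqrt2\,\mu+\frac1{d+1}\le\frac d4.$$
For $d\ge3$ we have $1/(d+1)\le1/4$. Also $\sqrt2\,\mu\le(d-1)/4$, because this is equivalent to $(3d+1)(d-3)\ge0$. Adding these proves the inequality. Finally, $\ell/2\le\mu$ gives $\ell\le\delta$, which establishes property 1.

#### 4) Counting the samples

The Voronoi cells of $\Lambda_d(\delta)$ have volume $\omega_d\delta^d(1-\tau_d)^{-d/2}/\theta_d$ and diameter $O(\delta)$. This gives the asymptotic count. In the plane they have area $2\sqrt3\,\delta^2$, and the cells of the samples lie in a square of side $1+4\delta/\sqrt3\le1+3\delta$. ∎

### C. Proof of Theorem 3

Rescale so that $\delta=1$ and the cube is $[0,L]^d$. Let $E$ be the plane spanned by the first two coordinate vectors. Following [2], let $\mathcal R(z)$ be the closed $1$-neighborhood of the unit circle in $z+E$ centered at $z$. This ring has volume $2\pi\omega_{d-1}$. Put
$$D=(2,L-2)^2\times(1,L-1)^{d-2}.$$

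**Lemma 6.** *If $(\mathcal X,r)$ is $(1,\infty)$-complete, then for every $z\in D$ and every unit vector $u\in E$, some sample $x\in\mathcal R(z)$ has $\langle x-z,u\rangle>0$.*

*Proof.* Suppose not, and choose coordinates with $z=0$ and $u=e_2$. Take as the path the semicircle of radius $1+\eta$ in $E\cap\{x_2\ge0\}$, and let $\mathcal F$ be its closed $1$-neighborhood. For small $\eta>0$, the set $\mathcal F$ lies in the cube and contains no sample outside $\mathcal R(0)$.

All roadmap vertices, and hence all edges, then lie in $\{x_2\le0\}$. The start and goal are on opposite sides of $\{x_1=0\}$, but $\mathcal F$ misses $\{x_1=0,\ x_2\le0\}$. They are therefore disconnected, a contradiction. ∎

Any two vectors of $E$ lie in a common closed half-plane bounded by a line through the origin. By Lemma 6, $\mathcal R(z)$ thus contains at least three samples for every $z\in D$. Since $x\in\mathcal R(z)$ if and only if $z\in\mathcal R(x)$, integration over $D$ gives
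$$2\pi\omega_{d-1}|\mathcal X|\ge3(L-4)^2(L-2)^{d-2}.$$
Undoing the rescaling proves Theorem 3. ∎

### D. Proof of Proposition 1

Rescale so that $\delta=1$ and $L>10$. In the plane, $\mathcal R(z)=B(z,2)$. Let $a$ be the length of a shortest nonzero lattice vector, and let $h$ be the distance between consecutive lattice rows parallel to it. Minimality of $a$ gives $h\ge\sqrt3\,a/2$.

By Lemma 6, some sample $p$ is within distance $2$ of the center of the square. Applying the lemma at $p$ shows that $a\le2$.

On the row of $p$, choose $z$ with $|z-p|\le a/2$ whose projection onto the next row is midway between consecutive lattice points. Then $z\in D$. Every lattice point strictly on that side of the row of $p$ has distance from $z$ at least
$$\min\left\{\sqrt{h^2+a^2/4},\,2h\right\}=\sqrt{h^2+a^2/4}.$$
Lemma 6 gives $h^2+a^2/4\le4$. Since $a\le2$, the cell area $ah$ satisfies $(ah)^2\le a^2(4-a^2/4)\le12$. Theorem 2 shows that the bound is attained. ∎

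## VIII. Appendix for Auxiliary Results

### A. Distance to the vertices of a triangle

**Lemma 7.** *If a possibly degenerate triangle lies in a disc of radius $\rho$, then each of its points is within distance $\rho$ of a vertex. For a triangle of diameter at most $s$, one may take $\rho=s/\sqrt3$, and if it is not acute one may take $\rho=s/2$.*

*Proof.* Let $z=\sum\lambda_iy_i$ be a convex combination of the vertices, and let $w$ be the center of the disc. Then
$$\sum\lambda_i|y_i-z|^2\le\sum\lambda_i|y_i-w|^2\le\rho^2.$$
A non-acute triangle lies in the disc having its longest side as a diameter. An acute triangle has an angle in $[\pi/3,\pi/2)$, so its circumradius is at most $s/\sqrt3$. ∎

### B. Two area estimates

Consider a right triangle in which a leg of length $e$ and the hypotenuse, of length $R$, meet at a vertex $y$. For $e\le\rho\le R$, polar coordinates at $y$ show that the part outside $B(y,\rho)$ has area
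$$J(e,\rho,R)=\int_\rho^R t\left(\arcsin\frac et-\arcsin\frac eR\right)dt.$$
The integrand is nonnegative and nondecreasing in both $e$ and $R$. Hence $J$ is nondecreasing in $e$ and $R$.

**Lemma 8.** *In a triangle of diameter at most $4$, the points farther than $2$ from all three vertices have total area at most $\kappa$.*

*Proof.* By Lemma 7, this set is empty unless the triangle is acute with circumradius $2<R\le4/\sqrt3$. In that case, split it into six right triangles, each spanned by a vertex, the midpoint of an incident side, and the circumcenter. Each contributes at most $J(2,2,4/\sqrt3)$. Six times this value is the uncovered area of the equilateral triangle of side $4$, namely $4\sqrt3-2\pi$. ∎

**Lemma 9.** *Let $0<\rho<R$. If a triangle has two sides of length $R$ meeting at $w$, then its part outside $B(w,\rho)$ has area at most*
$$\max_{0\le\alpha\le\pi/2}\left(R^2\sin\alpha\cos\alpha-\rho^2\alpha\right).$$

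*Proof.* Let the angle at $w$ be $2\alpha$, and put $e=R\cos\alpha$. If $e\ge\rho$, the triangle contains the whole sector of radius $\rho$ at $w$, and the area equals $R^2\sin\alpha\cos\alpha-\rho^2\alpha$. If $e<\rho$, the area is $2J(e,\rho,R)\le2J(\rho,\rho,R)$, which is its value in the case $e=\rho$. ∎
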